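\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,setspace}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eb}{\epsilon_b}

\begin{document}
\onehalfspacing
\title{Wald Tests with Lugsail Kernels and Many Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wald tests for serially dependent data invert a kernel estimator of the long run variance. Their higher-order theory, which Kurtz-Garcia and Flegal recently extended to lugsail kernels, holds the number of restrictions $d$ fixed. In the Gaussian location model we prove a finite sample version of this expansion that is uniform in $d$ up to a constant multiple of $1/b$, where $b$ is the bandwidth as a fraction of the sample size $T$. For fixed $d$ it has a sharper remainder. For large $d$ it shows that matrix inversion creates a second bias, which zero lugsail kernels do not remove. In this range of bandwidths, size control breaks down at $d\asymp T^{2/3}$ for the Bartlett kernel, and at $d\asymp T^{4/5}$ for the Parzen, quadratic spectral and zero lugsail Bartlett kernels. We construct a dimension-adapted lugsail kernel with size error $O(d/T+d^{9/2}/T^4)$, and we prove that no kernel in our class improves its threshold $T^{8/9}$.
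\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Averages of dependent random vectors underlie much of the inference done in econometrics, time series analysis and simulation. Their precision is governed by the long run variance (LRV)
\[
\Omega=\sum_{h=-\infty}^\infty\Gamma(h),
\]
the sum of the autocovariance matrices. Given $T$ observations, a spectral variance (SV) estimator weights the sample autocovariances by a kernel $\kappa$ with bandwidth $M=bT$:
\[
\hat\Omega_T=\sum_{|h|<T}\kappa(h/M)\,\hat\Gamma(h).
\]
Classical kernels underestimate $\Omega$ under positive correlation. The flat-top kernels of \citet{PR} and the zero lugsail kernels of \citet{VF} cancel the leading bias, at the price of an estimator that may be indefinite.

To test $d$ restrictions, one inverts $\hat\Omega_T$ in a Wald statistic $F_T$. The fixed-smoothing critical values of \citet{KV} account for the randomness of $\hat\Omega_T$. The higher-order behavior of such statistics in the Gaussian location model has been studied by \citet{VR}, \citet{Jansson}, \citet{SPJ}, \citet{ZS}, \citet{Sun} and \citet{LLS}. \citet[Theorem 2]{KF} extend the expansion of \citet{Sun} to lugsail kernels. Writing $G=G_{d,\delta^2}$ for the noncentral $\chi^2$ distribution function, their result is
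\begin{equation}\label{eq:KF}
\begin{split}
P_\delta(dF_T\le z)={}&G(z)+G''(z)z^2c_2b-G'(z)z[c_1+c_2(d-1)]b\\
&-G'(z)z[c_{b,T}+g_qw_qM^{-q}]+o(b)+o(M^{-q}).
\end{split}
\end{equation}
Here $c_i=\int\kappa^i$, the term $-g_qw_qM^{-q}$ is the leading relative bias of a kernel of order $q$, and $c_{b,T}$ represents the autocovariances beyond lag $M$.

The factor $d-1$ in \eqref{eq:KF} indicates that dimension matters. However, all of these results hold $d$ fixed, and their remainders depend on $d$ in an unspecified way. They do not say how many restrictions can be tested, or whether an unbiased $\hat\Omega_T$ remains the right target when $d$ is large. We answer both questions, in three steps.

First, Theorem~\ref{thm:main} replaces \eqref{eq:KF} by a finite sample approximation whose constants do not depend on $d$. It holds as long as $db$ is below a constant, so $\hat\Omega_T$ need not be consistent in operator norm. The kernel may be indefinite, and the autocovariance matrices need not commute. For fixed $d$ the theorem gives \eqref{eq:KF} with a quantitative, second-order remainder.

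Second, we identify the bias that the test actually experiences. It is the bias of an \emph{effective} estimator, whose weights depend nonlinearly on the kernel and on $d$. It contains a term of order $dbM^{-2}$ even when the kernel is exactly flat near the origin. This term lies inside the remainder of \eqref{eq:KF}, yet it can drive the Type 1 error rate to one.

Third, we determine how fast $d$ may grow. The threshold is $T^{2/3}$ for the Bartlett kernel and $T^{4/5}$ for its zero lugsail version, which therefore reaches no further than the Parzen or quadratic spectral (QS) kernel. A lugsail kernel tuned so that its two biases cancel reaches $T^{8/9}$. This exponent is optimal over the kernels and bandwidths that we consider.

Growing dimension has been studied in several neighboring problems. \citet{BS} analyze Hotelling's test for independent data. \citet{APR} and \citet{WS} test the mean of a high-dimensional time series without inverting an LRV estimator, and \citet{GS} treat a growing number of restrictions in time series regression. Closest to our setting is the random matrix theory of the smoothed periodogram with equal weights. \citet{Deitmar} proves Marchenko--Pastur laws for it. \citet{LR} and \citet{LRV} find bias corrections and central limit theorems for linear spectral statistics of the coherence matrix when the components are independent. The exponent $4/5$ appears in their work too, for a different statistic. Our proofs borrow the Schur complement representation used by \citet{Sun}, the leave-one-out method of \citet{SB}, and the Gaussian interpolation and Poincar\'e inequality methods described by \citet{PS}.

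Section~\ref{sec:model} sets out the model, and Section~\ref{sec:estimators} introduces the effective estimator. Section~\ref{sec:limiting} gives the main theorem and the rejection rates. Section~\ref{sec:bandwidth} treats the choice of bandwidth and kernel, and Section~\ref{sec:examples} contains examples. All proofs are in the Appendix.

\section{Model, Assumptions, and Test}\label{sec:model}

We observe $y_t=\theta+u_t\in\mathbb R^d$ for $t=1,\dots,T$ and test $H_0:\theta=\theta_0$. A set of $d$ linear restrictions on a longer mean vector reduces to this case by transforming the data. The Wald statistic is
\[
F_T=T(\bar y-\theta_0)'\hat\Omega_T^{-1}(\bar y-\theta_0)/d.
\]
As in \citet{Sun}, power is averaged over directions. Under $P_\delta$ we take $\theta=\theta_0+T^{-1/2}\Omega^{1/2}\boldsymbol\delta$, where $\boldsymbol\delta$ is independent of the errors and uniform on the sphere of radius $\delta\ge0$.

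The operator, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Fix a constant $L\ge2$. We assume throughout that $\delta^2\le Ld$ and that the following three conditions hold.

\begin{assumption}\label{a:process}
The process $u_t$ is centered, stationary and Gaussian, with $\Gamma(h)=E(u_tu_{t-h}')$ and $\Omega$ positive definite. The matrices $\Gamma_h=\Omega^{-1/2}\Gamma(h)\Omega^{-1/2}$ satisfy $\sum_h(1+h^2)\|\Gamma_h\|\le L$.
\end{assumption}

\begin{assumption}\label{a:kernel}
The kernel $\kappa$ is even and absolutely continuous, and $\kappa(0)=1$. Its derivative $\dot\kappa$ has total variation at most $L$, and $|\kappa(x)|+|\dot\kappa(x)|\le L/(1+x^2)$. We put $\ell=4$ if $\dot\kappa$ is also $L$-Lipschitz, and $\ell=3$ otherwise.
\end{assumption}

\begin{assumption}\label{a:band}
The bandwidth is nonrandom and \emph{admissible}: $db\le\gamma$ and $M\ge1/\gamma$, where $\gamma=\gamma(L)>0$ is a sufficiently small constant.
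\end{assumption}

The process and the kernel may change with $T$. The constants $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $L$ unless we say otherwise. Except when $b$ is defined in terms of $\gamma$, they remain valid if $\gamma$ is decreased. We write
\[
\eb=\exp\{-1/(Cb)\},
\]
where $C$ may change from line to line. Since $d\le1/b$, fixed powers of $d$ are absorbed by $\eb$.

Let $\bar\Gamma_h=\tr\Gamma_h/d$ and $w_q=\sum_h|h|^q\bar\Gamma_h$. For worst-case statements we use the class $\cP$ of processes in Assumption~\ref{a:process} with $\sum_h(1+h^4)\|\Gamma_h\|\le L$.

\section{Estimators}\label{sec:estimators}

\subsection{Lugsail Kernels}

The lugsail kernel with mother kernel $\kappa^*$, ratio two and weight $c$ is
\begin{equation}\label{eq:lugsail}
\kappa(x)=\frac{\kappa^*(x)-c\,\kappa^*(2x)}{1-c}.
\end{equation}
If $1-\kappa^*(x)\sim g_q^*|x|^q$ near zero, the choice $c=2^{-q}$ gives the zero lugsail kernel. The zero lugsail Bartlett kernel equals one on $[-1/2,1/2]$.

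We take $L$ large enough that Assumption~\ref{a:kernel} covers \eqref{eq:lugsail} for $0\le c\le1/2$ with the Bartlett ($\ell=3$), Parzen ($\ell=4$) and QS ($\ell=4$) mother kernels. Other lugsail settings only require a larger $L$.

\subsection{Centered Errors and Effective Weights}

Let $U$ be the $T\times d$ matrix with rows $u_t'$, let $l_T$ be a vector of ones, and put $\kappa_h=\kappa(h/M)$. When the autocovariances are computed from centered data,
\[
\hat\Omega_T=U'AU,\qquad A=PKP,\qquad K=T^{-1}[\kappa_{t-s}]_{t,s\le T},\qquad P=I-l_Tl_T'/T.
\]
Lemma~\ref{lem:A} shows that $\|A\|\lesssim b$, $\|A\|_1\lesssim1$ and $\tr A=1+O(b)$. Hence the function
\[
N(x)=\tr\{xA(I+xA)^{-1}\},\qquad 0\le x\le4d,
\]
has derivative $\tr A+O(db)\in[3/4,5/4]$. Let $m$ be the unique solution of $N(m)=d-1$ in this interval. This is the equation of \citet{MP}, evaluated at the origin. Define
\begin{equation}\label{eq:effective}
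\lambda=\tr\{A(I+mA)^{-1}\},\quad
\tau=\tr\{A(I+mA)^{-2}\},\quad
\Phi=\frac{A(I+mA)^{-2}}{\tau},\quad
\nu=\frac{\lambda}{\tr(\Phi A)}.
\end{equation}
These quantities depend only on $(\kappa,b,d,T)$. We call $U'\Phi U$ the \emph{effective estimator}. When $d=1$ it is a rescaling of $\hat\Omega_T$.

\subsection{Kernel Bias and Inversion Bias}

The \emph{kernel bias} and the \emph{effective bias} are
\[
B=\sum_{h=-\infty}^\infty(\kappa_h-1)\Gamma_h,\qquad
\beta=\sum_{t,s=1}^T\Phi_{ts}\bar\Gamma_{t-s}-1.
\]
The matrix $B$ includes the lags that the kernel discards. The number $\beta$ is the relative bias of the effective estimator, averaged over directions.

To compare them, let $\partial$ be the $(T-1)\times T$ first difference matrix and put
\[
\Xi=(2I+mA)(I+mA)^{-2},\qquad \eta=\frac m2\tr(\Xi A\partial'\partial A).
\]

\begin{proposition}[Inversion Bias]\label{prop:bias}
We have $\eta\asymp(d-1)bM^{-2}$. For every process in $\cP$,
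\[
\tau\beta=\frac{\tr B}{d}+\eta w_2+O(dbM^{-\ell}+T^{-1}).
\]
\end{proposition}

We call $\eta w_2$ the \emph{inversion bias}. Randomness in $\hat\Omega_T$ inflates its inverse by a relative amount of order $db$, and fixed-smoothing critical values correct for the inflation that would occur under white noise. Serial correlation changes the variability of $\hat\Omega_T$ by a relative amount of order $M^{-2}$, so the correction is slightly off. Flatness of the kernel at the origin does not prevent this.

\section{Limiting Behavior}\label{sec:limiting}

\subsection{Fixed-Smoothing Distribution}

Let $F_T^0$ be the Wald statistic, with the same $(\kappa,b,d,T)$, when the $u_t$ are independent $N(0,I_d)$ vectors. Its law is the finite sample form of the fixed-smoothing distribution and can be simulated exactly. Let $F_{d,\nu,\delta^2}$ denote a noncentral $F$ variable.

\begin{theorem}[Expansion Uniform in the Dimension]\label{thm:main}
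Let Assumptions~\ref{a:process}--\ref{a:band} hold.
\begin{enumerate}
\item[(a)] The fixed-smoothing distribution satisfies
\[
\sup_{z>0}\left|P_\delta(dF_T^0\le z)-P(dF_{d,\nu,\delta^2}\le\lambda z)\right|\lesssim d^{3/2}b^2.
\]
\item[(b)] There is a number $\beta^*$, not depending on $z$ or $\delta$, such that
\begin{align}
\sup_{z>0}\left|P_\delta(dF_T\le z)-P_\delta\{dF_T^0\le(1+\beta^*)z\}\right|&\lesssim \frac dT+\|B\|^2+\eb,\label{eq:scale}\\
|\beta^*-\beta|&\lesssim\|B\|^2+\frac{db}{M^\ell}+\frac1T+\eb.\label{eq:beta}
\end{align}
If every $\Gamma_h$ is a multiple of $I_d$, then $\|B\|^2$ may be omitted from \eqref{eq:scale}.
\end{enumerate}
\end{theorem}

The error in (a) is $O(\sqrt b)$ over the whole admissible range. Thus the $F$ approximation that \citet{Sun} obtained for fixed $d$ extends to $d\asymp1/b$, once its scale and degrees of freedom are defined by \eqref{eq:effective}. Part (b) says that serial dependence acts on the test through a single change of scale, and that this change is the effective bias.

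\begin{remark}
Let $T\to\infty$ with $\kappa$, $b$ and $d$ fixed. The traces $\tr A^k$ converge as Riemann sums, so $\lambda$ and $\nu$ converge. Since the bound in (a) does not involve $T$, it passes to the fixed-smoothing limit of $F_T^0$, which is the subject of Theorem 2a of \citet{KF}.
\end{remark}

\begin{corollary}\label{cor:expansion}
The following hold uniformly in $z>0$.
\begin{enumerate}
\item[(a)] For every admissible $(d,b,T)$,
\[
P_\delta(dF_T\le z)=P\{dF_{d,\nu,\delta^2}\le\lambda(1+\beta)z\}
+O\Big(d^{3/2}b^2+\frac dT+\sqrt d\,\|B\|^2+\frac{d^{3/2}b}{M^\ell}\Big).
\]
\item[(b)] With $G=G_{d,\delta^2}$ and a constant that may also depend on $d$,
\begin{align*}
P_\delta(dF_T\le z)={}&G(z)+G''(z)z^2\tr A^2-G'(z)z[1-\tr A+(d-1)\tr A^2]\\
&+G'(z)z\,\frac{\tr B}{d}+O(b^2+\|B\|^2+T^{-1}).
\end{align*}
\end{enumerate}
\end{corollary}

Part (b) contains \eqref{eq:KF}. Indeed, fix the kernel and the process, and let $b\to0$ and $M\to\infty$. Then $1-\tr A=c_1b+o(b)$ and $\tr A^2=c_2b+o(b)$. If $\{1-\kappa(x)\}/|x|^q\to g_q$ as $x\to0$ and $\sum_h|h|^q\|\Gamma_h\|<\infty$, dominated convergence gives $\tr B/d=-g_qw_qM^{-q}+o(M^{-q})$. Under the same condition, the tail term $c_{b,T}$ is $o(M^{-q})$.

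\subsection{Rejection Rates}

Fix $\alpha\in(0,1/2]$, and let $z_\alpha$ be the $1-\alpha$ quantile of $dF_T^0$ under $H_0$. The Type 1 error rate of the fixed-smoothing test is $e_I=P_0(dF_T>z_\alpha)$.

\begin{corollary}\label{cor:size}
\begin{enumerate}
\item[(a)] We have $|e_I-\alpha|\lesssim\sqrt d\,|\beta^*|+d/T+\|B\|^2+\eb$.
\item[(b)] Suppose that $d\to\infty$, $d/T\to0$, and every $\Gamma_h$ is a multiple of $I_d$. Then $e_I\to1$ if $\sqrt d\,\beta^*\to-\infty$, and $e_I\to0$ if $\sqrt d\,\beta^*\to\infty$.
\item[(c)] Fix $d$, let $G=G_{d,0}$, and let $\chi_d^\alpha$ be its $1-\alpha$ quantile. As $b\to0$,
\[
e_I=\alpha-G'(\chi_d^\alpha)\chi_d^\alpha\,\frac{\tr B}{d}+O(b^2+\|B\|^2+T^{-1}),
\]
with a constant depending on $L$, $d$ and $\alpha$.
\end{enumerate}
\end{corollary}

The effective bias is thus magnified by $\sqrt d$. At the same time, the constraint $M\le\gamma T/d$ limits how far the bandwidth can be raised to reduce it. The thresholds of the next section come from these two effects.

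\section{Bandwidth Rules}\label{sec:bandwidth}

\subsection{Dimension-Adapted Lugsail Rule}

For a smooth kernel, $\tr B/d$ is close to $-(1-\kappa_1)w_2$. The two biases in Proposition~\ref{prop:bias} are then multiples of the same unknown number $w_2$, so they can be cancelled without estimating it. We define the \emph{dimension-adapted lugsail kernel} as \eqref{eq:lugsail} with the QS mother kernel and with $c$ solving
\begin{equation}\label{eq:adapt}
1-\kappa(1/M)=\eta.
\end{equation}
Both sides depend only on $(c,b,d,T)$. We pair this kernel with the bandwidth
\begin{equation}\label{eq:bstar}
b_*=\min\{\gamma/d,\ T^{-1/2}\},
\end{equation}
which is admissible whenever $d\le\gamma^2T$.

\begin{theorem}[Adapted Lugsail]\label{thm:adapt}
For every admissible bandwidth, \eqref{eq:adapt} has a solution $c\in(0,1/2)$. For any such solution,
\[
\sup_{\cP}|e_I-\alpha|\lesssim\frac dT+\frac{\sqrt d}{M^4}+\eb.
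\]
In particular, if $d\le\gamma^2T$ and $b=b_*$, then
\[
\sup_{\cP}|e_I-\alpha|\lesssim\frac dT+\frac{d^{9/2}}{T^4}.
\]
\end{theorem}

The last bound is $O(1/T)$ for fixed $d$, and it tends to zero whenever $d=o(T^{8/9})$. The proof gives $g_2^*(1-4c)/(1-c)=M^2\eta+O(M^{-2})$. Up to $O(M^{-2})$, therefore, $c$ equals the zero lugsail value $1/4$ when $d=1$, and lies below it by an amount of order $(d-1)b$ in general.

\subsection{Limits on the Number of Restrictions}

\begin{theorem}[Sharp Thresholds]\label{thm:threshold}
Let $T\to\infty$ with $d=o(T)$.
\begin{enumerate}
\item[(a)] Put $p=2/3$ for the Bartlett kernel, and $p=4/5$ for the Parzen, QS and zero lugsail Bartlett kernels. If $d/T^p\to0$ and $b=b_*$, then $\sup_{\cP}|e_I-\alpha|\to0$. If $d/T^p\to\infty$, then $\sup_{\cP}e_I\to1$ for every sequence of admissible bandwidths.
\item[(b)] If $d/T^{8/9}\to\infty$, then $\sup_{\cP}e_I\to1$ for every sequence of kernels satisfying Assumption~\ref{a:kernel} and every sequence of admissible bandwidths.
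\end{enumerate}
\end{theorem}

These failures do not require strong dependence. All of them occur at $v=1/4$ or $v=-1/4$ in the MA(1) family
\begin{equation}\label{eq:MA}
\Gamma_0=(1+v)I_d,\qquad\Gamma_{\pm1}=-\tfrac v2I_d,\qquad\Gamma_h=0\ \text{ for }|h|>1.
\end{equation}
For $|v|\le1/4$ this family lies in $\cP$ and has $w_2=-v$. Part (b) rests on a concavity property. A kernel can cancel the part of $\beta^*$ that is linear in $v$, but a quadratic effect of order at least $dbM^{-4}$ always remains.

\subsection{Practical Considerations}

The quantities $m$, $\lambda$, $\nu$ and $c$ are found from the weight matrix by solving scalar equations, without using the data. One may replace $z_\alpha$ by $d/\lambda$ times the $1-\alpha$ quantile of the $F_{d,\nu}$ distribution. By Theorem~\ref{thm:main}a this adds $O(d^{3/2}b^2)$ to the bounds on the size error, which is $O(T^{-1/4})$ uniformly in $d$ when $b=b_*$.

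By Lemma~\ref{lem:gauss}, $\hat\Omega_T$ fails to be positive definite with probability $O(\eb)$. Our results therefore hold for any correction of $F_T$ that acts only on this event.

\section{Examples and Discussion}\label{sec:examples}

\subsection{Accuracy of the Zero Lugsail Test}

Consider the zero lugsail Bartlett kernel, first with $d=1$ and AR(1) errors with fixed coefficient $\rho\in(0,1)$. Since $1-\kappa_h=(2/M)\{(|h|-M/2)_+-(|h|-M)_+\}$, for even $M$ we have
\[
B=-\frac{4\rho}{1-\rho^2}\,\frac{\rho^{M/2}-\rho^M}{M},
\]
and $-B$ is of order $\rho^{M/2}/M$ for all large $M$. This exceeds the tail term $c_{b,T}$ in \eqref{eq:KF}, which is of order $\rho^M$. The bandwidth rule of \citet{KF}, evaluated at the true $\rho$, makes $\rho^M$ of order $1/T$. By Corollary~\ref{cor:size}c, its size distortion is then of exact order $T^{-1/2}/\log T$. Doubling that bandwidth reduces the distortion to $O(1/T)$.

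Next take the errors \eqref{eq:MA} with $v=\pm1/4$. Now $B=0$, so the kernel bias and the tail term both vanish. Nevertheless $\sqrt d\,\eta\asymp d^{3/2}/(TM)$ for $d\ge2$. Suppose the bandwidth is admissible with $M$ of order $\log T$, and that $d/(T\log T)^{2/3}\to\infty$. Proposition~\ref{prop:bias}, \eqref{eq:beta} and Corollary~\ref{cor:size}b show that $e_I\to1$ under negative correlation and $e_I\to0$ under positive correlation.

\subsection{Discussion}

With many restrictions, the bias that matters for testing is that of the effective estimator. The lugsail family is flexible enough to cancel it, and doing so attains the best possible growth rate of $d$ in our setting.

Like \eqref{eq:KF}, our results concern the Gaussian location model with a nonrandom bandwidth. We have not optimized the constant $\gamma$, and Theorem~\ref{thm:threshold} makes no claim about bandwidths outside Assumption~\ref{a:band}. The barrier at $T^{8/9}$ applies to kernel Wald tests with fixed-smoothing critical values. Whether prewhitening or data-dependent critical values can pass it is left open.

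\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:bias}}

The statistic $F_T$ is invariant under nonsingular linear maps, so we assume $\Omega=I$ from now on. We often use the identity $b/M=1/T$. The standard basis vectors are denoted by $e_t$.

Let $J_h$ be the $T\times T$ matrix with entries $1\{t-s=h\}$. Put
\[
D_h=J_h-I,\qquad \bar D_h=\tfrac12(D_h+D_h'),\qquad X_h=AD_hA,\qquad\bar X_h=A\bar D_hA,
\]
and
\[
D=\sum_h\bar\Gamma_hD_h=\sum_h\bar\Gamma_h\bar D_h,\qquad
B_T=\sum_h\tr(AD_h)\Gamma_h,\qquad \zeta^2=b(M^{-\ell}+T^{-1}).
\]

\begin{lemma}\label{lem:A}
\begin{enumerate}
\item[(a)] $\|A\|\lesssim b$, $\|A\|_1\lesssim1$, $\|A\|_F^2\lesssim b$, $\tr A=1+O(b)$ and $|Ae_t|^2\lesssim b/T$.
\item[(b)] $\|\partial A\|\lesssim b/M$, $\|\partial A\|_F^2\asymp b/M^2$ and $\|\partial A\partial'\|_F^2\gtrsim b/M^4$.
\item[(c)] $\|X_h\|\lesssim b|h|/T$, $\|X_h\|_1\lesssim|h|/T$ and $\|\bar D_hA\|_F\lesssim h^2\zeta$.
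\item[(d)] $\|B_T-B\|\lesssim1/T$ and $\|B\|\lesssim1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa_h^{(1)}=\kappa_{h+1}-\kappa_h$ and $\kappa_h^{(2)}=\kappa_{h+1}-2\kappa_h+\kappa_{h-1}$. Assumption~\ref{a:kernel} gives
\[
\sum_h(|\kappa_h|+\kappa_h^2)\lesssim M,\quad\sum_h|\kappa_h^{(1)}|\lesssim1,\quad
\sum_h|\kappa_h^{(1)}|^2\lesssim M^{-1},\quad\sum_h|\kappa_h^{(2)}|^2\lesssim M^{1-\ell}.
\]
The last bound combines $\sum_h|\kappa_h^{(2)}|\lesssim1/M$ with $\max_h|\kappa_h^{(2)}|\lesssim M^{2-\ell}$. We also use
\begin{equation}\label{eq:second}
\kappa_{j+n}-2\kappa_j+\kappa_{j-n}=\sum_{|h|<n}(n-|h|)\kappa^{(2)}_{j+h}.
\end{equation}

(a) Each row of $K$ has absolute sum $O(b)$ and squared length $O(b/T)$. This gives every claim except the one about the trace norm. Let $\hat k(x)=\sum_h\kappa_he^{-ihx}$. Fourier inversion writes $K$ as an integral of rank one matrices, and shows that $\|K\|_1\le(2\pi)^{-1}\int_{-\pi}^\pi|\hat k|$. Split the integral at $|x|=1/M$. The Cauchy--Schwarz inequality and Parseval's identity bound it by a constant times
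\[
M^{-1/2}\Big(\sum_h\kappa_h^2\Big)^{1/2}+M^{1/2}\Big(\sum_h|\kappa_h^{(1)}|^2\Big)^{1/2}\lesssim1.
\]

(b) Since $\partial P=\partial$, we have $\partial A=\partial KP$ and $\partial A\partial'=\partial K\partial'$. The upper bounds follow from the bounds on $\kappa^{(1)}$. For the lower bounds take $n=\lceil\sqrt{2L}\,M\rceil\le T/4$, so that $|\kappa_n|\le1/2$. Telescoping and \eqref{eq:second} with $j=0$ give, by Cauchy--Schwarz,
\[
\sum_{0\le h<n}|\kappa_h^{(1)}|^2\gtrsim M^{-1},\qquad\sum_{|h|<n}|\kappa_h^{(2)}|^2\gtrsim M^{-3}.
\]
Each of these lags occurs at least $T/2$ times in the corresponding matrix. Hence $\|\partial K\|_F^2\gtrsim b/M^2$ and $\|\partial K\partial'\|_F^2\gtrsim b/M^4$. Multiplication by $P$ lowers the first quantity by at most $\|\partial K\|^2\lesssim b^2/M^2$.

(c) Let $P_h$ project onto the at most $|h|$ coordinates $t$ with $t-h\notin[1,T]$. Then $D_h+P_h$ is a sum of at most $|h|$ matrices, each a contraction times $\partial$. Therefore
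\[
\|X_h\|\le|h|\|A\|\|\partial A\|+\|P_hA\|_F^2,\qquad
\|X_h\|_1\le|h|\|A\|_F\|\partial A\|_F+\|P_hA\|_F^2.
\]
Since $\|P_hA\|_F^2\lesssim|h|b/T$, the first two claims follow. If $t\pm h\in[1,T]$, row $t$ of $\bar D_hA$ equals row $t$ of $\bar D_hKP$. By \eqref{eq:second} its squared length is $O(h^4M^{1-\ell}/T^2)$. There are at most $2|h|$ other rows, each of squared length $O(b/T)$.

(d) We have $\tr(KD_h)=(1-|h|/T)_+\kappa_h-1$. The vectors $D_hl_T$ and $D_h'l_T$ have absolute sum at most $|h|$, and the entries of $Kl_T$ are $O(b)$. Expanding $PKP$ thus gives $\tr(AD_h)=\kappa_h-1+O(|h|/T)$. Finally, $|\kappa_h-1|\le L|h|/M$.
\end{proof}

Because $\tr\Phi=1$ and $\sum_h\bar\Gamma_h=1$, we have $\beta=\tr(\Phi D)$. The identity $A(I+mA)^{-2}=A-mA\Xi A$ then gives
\begin{equation}\label{eq:taubeta}
\tau\beta=\tr B_T/d-m\tr(\Xi ADA),\qquad |m\tr(\Xi ADA)|\lesssim\min\{d/T,\ d\sqrt b\,\zeta\}.
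\end{equation}
The bound uses Lemma~\ref{lem:A}c and $\|ADA\|_1\le\|A\|_F\|DA\|_F$.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
We have $m\asymp d-1$ and $I\preceq\Xi\preceq3I$, so Lemma~\ref{lem:A}b gives the order of $\eta$.

The matrix $-\bar D_h$ is the Toeplitz matrix with symbol $1-\cos hx$, and
\[
|1-\cos hx-h^2(1-\cos x)|\lesssim h^4(1-\cos x)^2,\qquad|x|\le\pi.
\]
Put $P_*=e_1e_1'+e_Te_T'$. The Toeplitz matrix with symbol $(1-\cos x)^2$ is $\bar D_1^2+P_*/4$. Inequalities between symbols carry over to their Toeplitz matrices, and $0\preceq A\Xi A\preceq3A^2$. Hence
\[
|\tr\{A\Xi A(\bar D_h-h^2\bar D_1)\}|\lesssim h^4(\|\bar D_1A\|_F^2+b/T)\lesssim h^4\zeta^2.
\]
Also $-2\bar D_1=\partial'\partial+P_*$, so $-m\tr(A\Xi A\bar D_1)=\eta+O(db/T)$. Summing over $h$ in \eqref{eq:taubeta} and using Lemma~\ref{lem:A}d completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

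\subsection{Gaussian Estimates}

Regard $U$ as a vector in $\mathbb R^{Td}$. Its covariance is $I+\Delta$, where $\Delta=\sum_hD_h\otimes\Gamma_h$. For $r\in[0,1]$, let $E_r$ denote expectation when $U$ is centered Gaussian with covariance $I+r\Delta$. These covariances have norm at most $L$. For smooth $f$ with polynomially bounded derivatives, the Gaussian interpolation formula and the Poincar\'e inequality state that
\begin{equation}\label{eq:tools}
\frac{d}{dr}E_rf=E_r\cL f,\quad\text{where }\cL f=\tfrac12\tr(\Delta\nabla^2f),
\qquad \Var_rf\le L\,E_r\|\nabla f\|_F^2.
\end{equation}
We write $Z\prec a$ if $(E_r|Z|^k)^{1/k}\le C_ka$ for every $k\ge1$, uniformly in $r$. Put
\[
S=U'AU,\qquad S_h=U'X_hU,\qquad\bar S_h=U'\bar X_hU,\qquad\cE=\{\|S-I\|<1/4\}.
\]

\begin{lemma}\label{lem:gauss}
Uniformly in $r$, the complement of $\cE$ has probability $O(\eb)$. For a nonrandom $T\times T$ matrix $X$,
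\begin{gather*}
\|XU\|\prec\|X\|_F+\sqrt d\|X\|,\qquad\|XU\|_F\prec\sqrt d\|X\|_F,\\
\|U'XU\|\prec\|X\|_1+d\|X\|,\qquad\|U'XU\|_1\prec d\|X\|_1.
\end{gather*}
In particular,
\[
\|AU\|\prec\sqrt b,\quad\|S_h\|\prec\frac{|h|}T,\quad
\|X_hU\|+\|X_h'U\|\prec\frac{\sqrt b\,|h|}T,\quad\|\bar S_h\|_F\prec h^2\sqrt{db}\,\zeta.
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, the Gaussian vector $Ue$ has covariance at most $LI$. The Hanson--Wright inequality \citep{RV} bounds the probability that $|e'(S-E_rS)e|>x$ by
\[
2\exp\{-C^{-1}\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.
\]
A $1/4$-net of the sphere with at most $9^d$ points then shows that $\|S-E_rS\|\ge1/8$ has probability at most $2\cdot9^de^{-1/(Cb)}$. This is $O(\eb)$ for small $\gamma$. Moreover, $E_rS=(\tr A)I+rB_T$ is within $1/8$ of $I$.

The variable $|XUe|$ has mean $O(\|X\|_F)$ and Gaussian concentration at scale $\|X\|$. The same net gives the bound on $\|XU\|$, and summing over columns gives the bound on $\|XU\|_F$. For the next two bounds, use the singular value decomposition to write $X=Y_1'Y_2$ with $\|Y_i\|_F^2=\|X\|_1$ and $\|Y_i\|^2=\|X\|$. The particular cases follow from Lemma~\ref{lem:A}, the inequality $\|X\|_F^2\le\|X\|\|X\|_1$, and $\bar S_h=(AU)'(\bar D_hAU)$.
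\end{proof}

An indefinite $S$ need not have inverse moments. We therefore fix a smooth function $g:\mathbb R\to[1/4,4]$ such that $g(x)=1/x$ on $[1/2,2]$ and $g-1$ has compact support, and we put
\[
H=g(S).
\]
On the open set $\cE$ we have $H=S^{-1}$.

The complement of $\cE$ is handled as follows. Each function that we differentiate is a smooth function of finitely many matrices $U'XU$ with $\|X\|_1\lesssim1$, or a sum of such functions over lags with summable weights $\|\Gamma_h\|$. Its derivatives of order at most two in these matrices are bounded by a polynomial in $d$ and their norms. An entry of $U'XU$ has gradient of norm at most $\|XU\|+\|X'U\|$, and Hessian of trace norm at most $2\|X\|_1$. So the function, its gradient and its image under $\cL$ are all $\prec d^C$, uniformly in $T$. By Cauchy--Schwarz, the complement of $\cE$ contributes $O(\eb)$ to their moments. We may thus compute and bound derivatives on $\cE$, at a cost of $O(\eb)$.

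On $\cE$, Lemma~\ref{lem:gauss} bounds the derivatives of $H$ and $S_h$, uniformly over directions in $U$ of unit Frobenius norm:
\begin{equation}\label{eq:lip}
\|\dot H\|\prec\sqrt b,\qquad\|\dot S_h\|\prec\sqrt b\,|h|/T.
\end{equation}
In particular, \eqref{eq:tools} gives $\sd(e'He)\lesssim\sqrt b$ for each unit vector $e$.

\begin{lemma}\label{lem:chi}
Let $Q$ have distribution function $G_{d,\delta^2}$. For $k=1,2,3$, the $k$th derivative of $s\mapsto G_{d,\delta^2}(e^s)$ is $O(d^{k/2})$. Moreover, for all $x,\omega>0$,
\[
P\{|\log(Q/x)|\le\omega(1+Q/d)\}\lesssim\sqrt d\,\omega.
\]
\end{lemma}

\begin{proof}
Write $Q=|\xi+a|^2$ with $\xi\sim N(0,I_d)$ and $|a|=\delta$. Let $p_s$ be the density of $e^{-s/2}(\xi+a)$, so that $G_{d,\delta^2}(e^s)$ is the integral of $p_s$ over the unit ball. At the point $e^{-s/2}(\xi+a)$, the first $s$-derivative of $\log p_s$ is $Z=(d-|\xi|^2-\xi'a)/2\prec\sqrt d$. The second and third derivatives are $\prec d$. Differentiation under the integral proves the first claim.

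Since $EZ=0$, the density of $\log Q$ at $s$ is $-E[Z1\{Q>e^s\}]$. By Cauchy--Schwarz and $E(1+Q/d)^4\lesssim1$, it is $O\{\sqrt d\,(1+e^s/d)^{-2}\}$. The part of the stated event on which $2^j\le1+Q/d<2^{j+1}$ therefore has probability $O(\sqrt d\,\omega2^{-j})$. Now sum over $j\ge0$.
\end{proof}

\subsection{White Noise}

The next lemma uses only three properties of the symmetric matrix $A$: $\|A\|\lesssim b$, $\|A\|_1\lesssim1$ and $|\tr A-1|\le1/8$. Under white noise these also suffice for the probability bound in Lemma~\ref{lem:gauss}.

\begin{lemma}\label{lem:white}
Let $U$ be a standard Gaussian $T\times n$ matrix with $n\in\{d-1,d\}$. Put $H=g(U'AU)$ and $m_n=E\tr H$.
\begin{enumerate}
\item[(a)] $N(m_n)=n+O(db)$. Hence $m_{d-1}=m+O(db)$, $m_d=m+O(1)$ and $d/m_d=\lambda+O(b)$.
\item[(b)] If $n=d-1$, then $\tr A-E\tr(HU'A^2U)=\lambda+O(db^2)$.
\item[(c)] If $n=d$ and $\Pi=E(AUH^2U')/m_d$, then for every $T\times T$ matrix $X$,
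\[
\tr(\Pi X)=\{1+O(b)\}\tr(\Phi X)+O(\|AXA\|_1+\|X\|\eb).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=0$ is immediate. Otherwise, work in an eigenbasis of $A$, so that $S=\sum_ja_j\xi_j\xi_j'$ with independent $\xi_j\sim N(0,I_n)$. Put
\[
H_j=g(S-a_j\xi_j\xi_j'),\qquad q_{jk}=\xi_j'H_j^k\xi_j,\qquad k=1,2.
\]
Since $g^k$ is Lipschitz, $|\tr H_j^k-\tr H^k|\lesssim|a_j||\xi_j|^2$. The Poincar\'e inequality gives $\Var\tr H_j^k\lesssim db$. As $H_j$ is independent of $\xi_j$,
\[
Eq_{jk}=E\tr H^k+O(d|a_j|),\qquad\Var q_{jk}=2E\tr H_j^{2k}+\Var\tr H_j^k\lesssim d.
\]
The event $\cE\cap\{|a_j||\xi_j|^2<1/8\}$ has probability $1-O(\eb)$. On it, the Sherman--Morrison formula gives
\[
\xi_j'H^k\xi_j=q_{jk}\,g(1+a_jq_{j1})^k.
\]
By Taylor's theorem, the second factor has mean $(1+m_na_j)^{-k}+O(da_j^2)$. Its covariance with the first factor is $O(d|a_j|)$. Since $d|a_j|\lesssim1$, we obtain
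\begin{equation}\label{eq:loo}
E\,\xi_j'H^k\xi_j=\frac{E\tr H^k}{(1+m_na_j)^k}+O(d|a_j|+\eb).
\end{equation}

Take $k=1$, multiply by $a_j$ and sum. On $\cE$ we have $\sum_ja_j\xi_j'H\xi_j=n$, so $N(m_n)=n+O(db)$. The rest of (a) follows because $m_n\in[n/4,4n]$, $N'\asymp1$, and $x\mapsto\tr\{A(I+xA)^{-1}\}$ has derivative $O(b)$.

Multiplying by $a_j^2$ instead shows that the left side of (b) equals $\tr\{A(I+m_nA)^{-1}\}+O(db^2)$. Part (a) then gives (b).

For (c), changing the sign of one $\xi_j$ shows that $\Pi$ is diagonal in this basis. By \eqref{eq:loo} with $k=2$ and part (a),
\[
\Pi_{jj}=\pi\,\Phi_{jj}+O(a_j^2+|a_j|\eb),\qquad\pi=\tau E\tr H^2/m_d.
\]
On $\cE$ we have $\tr(H^2S)=\tr H$, so $\tr\Pi=1+O(\eb)$. Summing over $j$ gives $\pi=1+O(b)$. Finally, $\sum_ja_j^2|X_{jj}|\le\|AXA\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}a]
Under white noise the sample mean is independent of $S$, and the law of $S$ is rotation invariant. Hence
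\begin{equation}\label{eq:rep0}
dF_T^0\overset d=Q\,(S^{-1})_{11},
\end{equation}
where $Q\sim G_{d,\delta^2}$ is independent of $S$. Write $U=(u,U_1)$, where $u$ is the first column. Put
\[
H_1=g(U_1'AU_1),\qquad R=A-AU_1H_1U_1'A,\qquad V=u'Ru,\qquad V^\circ=V-\tr R,
\]
with $R=A$ if $d=1$. On $\cE$, block inversion gives
\begin{equation}\label{eq:schur}
V=1/H_{11},\qquad Ru=AUHe_1/H_{11}.
\end{equation}
Let $\psi(x)$ be $G_{d,\delta^2}(zx)$ multiplied by a fixed smooth cutoff that equals one on $[1/2,2]$ and vanishes outside $[1/4,4]$. By Lemma~\ref{lem:chi}, $|\psi^{(k)}|\lesssim d^{k/2}$ for $k\le3$. Also $P_\delta(dF_T^0\le z)=E\psi(V)+O(\eb)$.

We first replace $\tr R$ by $\lambda$. Lemma~\ref{lem:gauss} gives $E(V^\circ)^2=2E\|R\|_F^2\lesssim b$. On $\cE$ the gradient of $\tr R$ is
\[
-2A^2U_1H_1+2AU_1H_1(U_1'A^2U_1)H_1,
\]
whose Frobenius norm is $\prec b\sqrt{db}$. With $a=E\tr R$ and $w=\tr R-a$, we thus have $Ew^2\lesssim db^3$. Since $Ew=0$,
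\[
|E\psi(V)-E\psi(a+V^\circ)|=\Big|E\,w\int_0^1\{\psi'(a+V^\circ+xw)-\psi'(a)\}\,dx\Big|
\lesssim d\sqrt{db^3}\sqrt b.
\]
Lemma~\ref{lem:white}b gives $a=\lambda+O(db^2)$. Hence $E\psi(V)=E\psi(\lambda+V^\circ)+O(d^{3/2}b^2)$.

Next let $Z=e_1'HU'A^2UHe_1$. We have $Z\prec b$, and on $\cE$ its gradient is $\prec b^{3/2}$. So $\sd(Z)\lesssim b^{3/2}$, while $\sd(H_{11})\lesssim\sqrt b$. Rotation invariance and Lemma~\ref{lem:white}c give
\[
EH_{11}=\frac{m_d}d,\qquad EZ=\frac{m_d}d\tr(\Pi A)=\frac{m_d}d\tr(\Phi A)+O(b^2).
\]
By \eqref{eq:schur}, $|Ru|^2=Z/H_{11}^2$ on $\cE$. Put $\sigma^2=2\lambda\tr(\Phi A)=2\lambda^2/\nu\lesssim b$. The preceding bounds and Lemma~\ref{lem:white}a yield
\[
E(2|Ru|^2)=\sigma^2+O(b^2),\qquad\sd(|Ru|^2)\lesssim b^{3/2}.
\]
Let $\xi$ be an independent standard normal variable, and put $V_x=\lambda+\sqrt x\,V^\circ+\sqrt{1-x}\,\sigma\xi$. Gaussian integration by parts in $u$ and $\xi$ gives, for $0<x<1$,
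\[
\frac{d}{dx}E\psi(V_x)=\tfrac12E\{\psi''(V_x)(2|Ru|^2-\sigma^2)\}.
\]
Adding and subtracting $\psi''(\lambda)$ bounds this by $O(db^2+d^{3/2}\sqrt b\,b^{3/2})$. Therefore
\[
E\psi(V)=E\psi(\lambda+\sigma\xi)+O(d^{3/2}b^2).
\]

The variable $\tilde V=\lambda\chi_\nu^2/\nu$ satisfies $E\{(\tilde V-\lambda)f(\tilde V)\}=E\{(2\lambda\tilde V/\nu)f'(\tilde V)\}$. Here $2\lambda\tilde V/\nu$ has mean $\sigma^2$ and standard deviation $O(b^{3/2})$. The same interpolation thus gives $E\psi(\tilde V)=E\psi(\lambda+\sigma\xi)+O(d^{3/2}b^2)$. Since $\lambda\in[3/4,5/4]$ and $\nu\gtrsim1/b$, we have $P(\tilde V\notin[1/2,2])\lesssim\eb$. Hence $E\psi(\tilde V)=P(dF_{d,\nu,\delta^2}\le\lambda z)+O(\eb)$, and $\eb\lesssim b^2$ completes the proof.
\end{proof}

\subsection{Dependent Errors}

For a unit vector $e$, put
\[
Y=e'He,\qquad\phi(y)=G_{d,\delta^2}(z/y),\qquad\mu_r(e)=E_rY,\qquad\mu_r=E_r\tr H/d.
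\]
Lemma~\ref{lem:chi} gives $|\phi''|\lesssim d$ on $[1/64,64]$, uniformly in $z$. We prove Theorem~\ref{thm:main}b with
\begin{equation}\label{eq:betastar}
1+\beta^*=\mu_0/\mu_1.
\end{equation}
The first step separates the sample mean from $S$.

\begin{lemma}\label{lem:decouple}
If $e$ is uniform on the unit sphere and independent of $U$, then
\[
P_\delta(dF_T\le z)=E_1\phi(e'He)+O(d/T+\eb).
\]
\end{lemma}

\begin{proof}
Let $x=T^{-1/2}\sum_tu_t$. Its covariance $\Omega_T$ satisfies $\|\Omega_T-I\|\lesssim1/T$. We have $E(u_t\mid x)=T^{-1/2}C_tx$, where
\[
C_t=\Big(\sum_{s=1}^T\Gamma_{t-s}\Big)\Omega_T^{-1},\qquad
\sum_{t=1}^T\|C_t-I\|\lesssim1+\sum_h|h|\|\Gamma_h\|\lesssim1.
\]
Let $\tilde x$ be a copy of $x$ that is independent of $(U,\boldsymbol\delta)$. Put $w=x-\tilde x$ and $\tilde u_t=u_t-T^{-1/2}C_tw$. Then $\tilde U$ has the law of $U$, and $(\tilde U,\tilde x)$ is independent of $x$. Let $\tilde S=\tilde U'A\tilde U$.

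Since $Al_T=0$, we have $S=(\tilde U+W)'A(\tilde U+W)$, where $W$ has rows $T^{-1/2}\{(C_t-I)w\}'$. Consequently
\[
\|S-\tilde S\|\lesssim T^{-1/2}|w|Z+b|w|^2/T,\qquad Z=\sum_t\|C_t-I\|\,|\tilde U'Ae_t|.
\]
Lemma~\ref{lem:A}a gives $EZ^2\lesssim db/T$.

View $dF_T=(x+\boldsymbol\delta)'S^{-1}(x+\boldsymbol\delta)$ as a function of the independent variables $x$, $\boldsymbol\delta$ and $(\tilde U,\tilde x)$. By Pinsker's inequality, changing the law of $x$ to $N(0,I)$ changes probabilities by $O(\|\Omega_T-I\|_F)=O(\sqrt d/T)$. After this change $x+\boldsymbol\delta=\sqrt Q\,e$, where $Q\sim G_{d,\delta^2}$, $e$ is uniform, and $Q$, $e$ and $(\tilde U,\tilde x)$ are independent.

Because $\delta^2\le Ld$, we have $|w|^2\lesssim(1+Q/d)(d+|\tilde x|^2)$. It follows that
\[
\|S-\tilde S\|\le\omega(1+Q/d),
\]
where $\omega$ is a function of $(\tilde U,\tilde x)$ with $E\omega\lesssim d\sqrt b/T$. Outside an event of probability $O(\eb+E\omega)$, both $\|\tilde S-I\|$ and $\omega(1+Q/d)$ are below $1/4$. In that case the logarithms of $dF_T$ and $Q\,e'g(\tilde S)e$ differ by at most $C\omega(1+Q/d)$.

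Apply Lemma~\ref{lem:chi} conditionally on $(\tilde U,\tilde x,e)$. Apart from the exceptional event, the two statistics fall on different sides of $z$ with probability $O(\sqrt d\,E\omega)=O(d/T)$.
\end{proof}

We next compute the action of $\cL$. For symmetric matrices $C_0$ and $X$, let $f=\log\det(C_0+U'XU)$. We take $U\in\cE$ and $(C_0,X)$ near $(0,A)$, and for this computation we write $H=(C_0+U'XU)^{-1}$. The term of $f(U+Z)$ that is quadratic in $Z$ is
\[
\tr(HZ'XZ)-\tr(HZ'XUHU'XZ)-\tr(HU'XZHU'XZ).
\]
We obtain $\cL f$ by replacing each product $Z_{ti}Z_{sj}$ with $\sum_k(D_k)_{ts}(\Gamma_k)_{ij}$. This sends $Z'WZ$ to $\sum_k\tr(W'D_k)\Gamma_k$ and $ZWZ$ to $\sum_kD_kW'\Gamma_k$. Hence
\begin{equation}\label{eq:master}
\begin{split}
\cL f=\sum_k\big\{&\tr(X\bar D_k)\tr(H\Gamma_k)-\tr(HU'X\bar D_kXU)\tr(H\Gamma_k)\\
&-\tr(HU'XD_kXUH\Gamma_k)\big\}.
\end{split}
\end{equation}
The operator $\cL$ commutes with derivatives in $C_0$ and $X$. All the formulas needed below follow by differentiating \eqref{eq:master} at $(0,A)$.

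\begin{proof}[Proof of \eqref{eq:scale}]
Fix $e$. Differentiating \eqref{eq:master} in $C_0$ along $ee'$ gives, on $\cE$,
\begin{equation}\label{eq:LY}
\begin{split}
\cL Y=-e'HB_THe+\sum_k\big\{&e'HS_kHe\,\tr(H\Gamma_k)+\tr(HS_k)\,e'H\Gamma_kHe\\
&+e'H(S_kH\Gamma_k+\Gamma_kHS_k)He\big\}.
\end{split}
\end{equation}
Bound each trace by $d$ times an operator norm. By Lemma~\ref{lem:gauss} and \eqref{eq:lip}, the right side is $\prec\|B\|+d/T$ and its gradient is $\prec\sqrt b\,(\|B\|+d/T)$. Since $\|B\|+d/T\lesssim1/M$, \eqref{eq:tools} gives
\begin{equation}\label{eq:firstorder}
|\dot\mu_r(e)|\lesssim\|B\|+d/T+\eb,\qquad\sd(\cL Y)\lesssim\sqrt b/M+\eb,
\end{equation}
where the dot denotes the derivative in $r$. Also, on $\cE$ we have $\nabla Y=-2AUHee'H$, so
\begin{equation}\label{eq:carre}
\langle\nabla Y,\Delta\nabla Y\rangle=4\sum_k(e'HS_kHe)(e'H\Gamma_kHe)\prec1/T.
\end{equation}

Put $a_r=\mu_1(e)/\mu_r(e)\in[1/16,16]$. By \eqref{eq:tools},
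\[
\frac d{dr}E_r\phi(a_rY)=\frac{a_r^2}2E_r\big\{\phi''(a_rY)\langle\nabla Y,\Delta\nabla Y\rangle\big\}
+a_rE_r\Big\{\phi'(a_rY)\Big(\cL Y-\frac{\dot\mu_r(e)}{\mu_r(e)}Y\Big)\Big\}.
\]
The first term is $O(d/T+\eb)$ by \eqref{eq:carre}. The second is a covariance, because its last factor has mean zero. That factor has standard deviation $O(\sqrt b/M+\eb)$ by \eqref{eq:firstorder}, and $\phi'(a_rY)$ has standard deviation $O(d\sqrt b)$. So the second term is $O(db/M+\eb)=O(d/T+\eb)$. Integrating in $r$,
\begin{equation}\label{eq:fixede}
E_1\phi(Y)=E_0\phi\{Y\mu_1(e)/\mu_0\}+O(d/T+\eb).
\end{equation}

It remains to average over $e$. The function $a\mapsto E_0\phi(aY)$ does not depend on $e$, and its second derivative is $O(d)$. The average of $\mu_1(e)=e'(E_1H)e$ is $\mu_1$. By the fourth moments of the uniform distribution on the sphere and \eqref{eq:firstorder}, its variance is at most
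\[
\frac2d\|E_1H-\mu_0I\|^2\lesssim\frac{(\|B\|+d/T+\eb)^2}{d}.
\]
By Taylor's theorem, the average of \eqref{eq:fixede} is $E_0\phi(Y\mu_1/\mu_0)+O(d/T+\|B\|^2+\eb)$. Lemma~\ref{lem:decouple}, \eqref{eq:rep0} and \eqref{eq:betastar} now give \eqref{eq:scale}. If every $\Gamma_h$ is a multiple of $I_d$, then $\mu_1(e)$ is constant and the averaging causes no error.
\end{proof}

\begin{proof}[Proof of \eqref{eq:beta}]
Put $\varrho^2=\|B\|^2+dbM^{-\ell}+T^{-1}$. Lemmas~\ref{lem:A} and \ref{lem:gauss}, together with \eqref{eq:taubeta}, give
\begin{equation}\label{eq:varrho}
\|B_T\|\lesssim\varrho,\qquad d\zeta^2\lesssim\varrho^2,\qquad\sqrt d\,\|\bar S_h\|_F\prec h^2\varrho,\qquad|\beta|\lesssim\min(\varrho,1/M).
\end{equation}
We first evaluate $\dot\mu_0$, and then show that $\dot\mu_r$ is nearly constant.

Under white noise, integration by parts gives $E_0\cL f=\frac12E_0\langle\sum_hD_hU\Gamma_h',\nabla f\rangle$ for smooth $f$. Since $\nabla\tr H=2AUg'(S)$,
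\[
d\,\dot\mu_0=\sum_h\tr\big[\Gamma_h\,E_0\{U'D_h'AUg'(S)\}\big].
\]
By rotation invariance, each expected matrix is a multiple of $I_d$. We may therefore replace $\Gamma_h$ by $\bar\Gamma_hI_d$. As $g'(S)=-H^2$ on $\cE$, this gives $\dot\mu_0=-\mu_0\tr(\Pi D)+O(\eb)$. Apply Lemma~\ref{lem:white}c with $\|ADA\|_1\lesssim1/T$ and $b|\beta|\lesssim1/T$ to obtain
\begin{equation}\label{eq:mudot}
\dot\mu_0=-\mu_0\beta+O(1/T+\eb).
\end{equation}

For $j=1,2$ and a $d\times d$ matrix $W$, define $p_j(W)=\tr(H^jW)/d$ and $\sigma_j(h)=\tr(H^j\bar S_h)$. Average \eqref{eq:LY} over an orthonormal basis. Its last term is $\prec1/T$, so
\[
\dot\mu_r=E_r\Theta+O(1/T+\eb),\qquad
\Theta=-p_2(B_T)+\sum_h\{\sigma_2(h)p_1(\Gamma_h)+\sigma_1(h)p_2(\Gamma_h)\}.
\]
We have $|p_j(W)|\lesssim\|W\|$ and, by \eqref{eq:varrho}, $\sigma_j(h)\prec h^2\varrho$. We claim that on $\cE$,
\begin{equation}\label{eq:claim}
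\cL p_j(W)\prec\|W\|\varrho,\qquad\cL\sigma_j(h)\prec h^2\varrho^2.
\end{equation}
It suffices to treat $j=1$. The case $j=2$ requires one more derivative in $C_0$ along $I$, which only replaces a factor $H$ by $-H^2$.

For the first claim we may assume that $W$ is symmetric. Then $d\,p_1(W)$ is the derivative of $\log\det(C_0+U'XU)$ in $C_0$ along $W$. In \eqref{eq:master} this replaces one factor $H$ by $-HWH$. After summing over $k$, the three terms are at most a constant times $d\|W\|$ times
\[
\|B_T\|,\qquad\sum_k\sqrt d\,\|\bar S_k\|_F\|\Gamma_k\|,\qquad\sum_k\|S_k\|\|\Gamma_k\|,
\]
respectively. Each of these is $\prec\varrho$.

For the second claim, $\sigma_1(h)$ is the derivative of $\log\det(C_0+U'XU)$ in $X$ along $\bar X_h$. Suppose first that the derivative in \eqref{eq:master} falls on a factor $H$, which becomes $-H\bar S_hH$. The three terms are then at most a constant times
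\[
\sqrt d\,\|\bar S_h\|_F\|B_T\|,\qquad
\sum_kd\,\|\bar S_h\|_F\|\bar S_k\|_F\|\Gamma_k\|,\qquad
\sum_kd\,\|\bar S_h\|\|S_k\|\|\Gamma_k\|.
\]
The first two are $\prec h^2\varrho^2$ by \eqref{eq:varrho}, and the third is $\prec d|h|/T^2\le h^2\varrho^2$.

Suppose instead that the derivative falls on an explicit factor $X$. The three terms of index $k$ are then at most a constant times $\|\Gamma_k\|$ times, respectively,
\begin{align*}
d\,|\tr(\bar X_h\bar D_k)|&\le d\,\|\bar D_hA\|_F\|\bar D_kA\|_F\lesssim h^2k^2d\zeta^2,\\
d\,\|(\bar D_hAU)'A(\bar D_kAU)\|_1&\prec h^2k^2\,(db)\,d\zeta^2,\\
\|U'(\bar X_hD_kA+AD_k\bar X_h)U\|_1&\prec d\,\|A\|\|\bar X_h\|_1\lesssim db|h|/T.
\end{align*}
Summing over $k$ proves \eqref{eq:claim}.

Now use the product rule $\cL(\sigma p)=\sigma\cL p+p\cL\sigma+\langle\nabla\sigma,\Delta\nabla p\rangle$. By \eqref{eq:lip},
\[
\|\nabla\sigma_j(h)\|_F\prec d\sqrt b\,|h|/T,\qquad\|\nabla p_j(W)\|_F\prec\sqrt b\,\|W\|,
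\]
so the cross term is $\prec|h|\|W\|/T$. Together with \eqref{eq:claim}, this shows that $\cL\Theta\prec\varrho^2$ on $\cE$. By \eqref{eq:tools}, $\dot\mu_r=\dot\mu_0+O(\varrho^2+\eb)$ for all $r\in[0,1]$. Integrating and using \eqref{eq:mudot},
\[
\mu_1=\mu_0(1-\beta)+O(\varrho^2+\eb).
\]
Since $\beta^2\lesssim\varrho^2$, \eqref{eq:betastar} gives $\beta^*=\beta+O(\varrho^2+\eb)$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:expansion} and~\ref{cor:size}}

By \eqref{eq:rep0} and Lemma~\ref{lem:chi}, for all $z_1,z_2>0$,
\begin{equation}\label{eq:lipz}
|P_\delta(dF_T^0\le z_1)-P_\delta(dF_T^0\le z_2)|\lesssim\sqrt d\,|\log(z_1/z_2)|.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
Part (a) follows from Theorem~\ref{thm:main}, \eqref{eq:lipz} and $\eb\lesssim b^2$.

For (b), fix $d$. Then $m=(d-1)/\lambda=d-1+O(b)$, and \eqref{eq:effective} gives
\[
\lambda=\tr A-(d-1)\tr A^2+O(b^2),\qquad1/\nu=\tr A^2+O(b^2),\qquad\tau=1+O(b).
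\]
By \eqref{eq:taubeta} and $b\|B\|\lesssim1/T$, we have $\beta=\tr B/d+O(1/T)$. The main term in (a) is $EG\{z\lambda(1+\beta)\chi_\nu^2/\nu\}$. The functions $z^kG^{(k)}(z)$ are bounded for $k\le4$, and the third and fourth central moments of $\chi^2_\nu/\nu$ are $O(b^2)$. Taylor's theorem therefore shows that the main term equals
\[
G(z)+zG'(z)\{\lambda(1+\beta)-1\}+z^2G''(z)/\nu+O(b^2+\beta^2).
\]
Substituting for $\lambda$, $\nu$ and $\beta$ proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Part (a) follows from \eqref{eq:scale} and \eqref{eq:lipz}.

For (b), \eqref{eq:rep0} and $\sd(H_{11})\lesssim\sqrt b\le d^{-1/2}$ show that $F_T^0/\mu_0=1+O_p(d^{-1/2})$ under $H_0$. Hence $z_\alpha/(d\mu_0)=1+O(d^{-1/2})$, with a constant depending on $\alpha$. The claim now follows from \eqref{eq:scale} without the term $\|B\|^2$.

For (c), apply Corollary~\ref{cor:expansion}b to both $F_T$ and $F_T^0$; the latter has $B=0$. The expansion for $F_T^0$ gives $z_\alpha=\chi_d^\alpha+O(b)$. Subtract the two expansions at $z_\alpha$ and use $b\|B\|\lesssim1/T$.
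\end{proof}

\section{Proof of Theorems~\ref{thm:adapt} and~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
The QS kernel has $g_2^*=18\pi^2/125$. Uniformly in $x\in\mathbb R$ and $c\in[0,1/2]$, its lugsail version satisfies
\begin{equation}\label{eq:QS}
1-\kappa(x)=g_2^*\frac{1-4c}{1-c}x^2+O(x^4).
\end{equation}
Both sides of \eqref{eq:adapt} are continuous in $c$, and $0\le\eta\lesssim\gamma M^{-2}$. For small $\gamma$, the left side exceeds $\eta$ at $c=0$ and is negative at $c=1/2$. So a solution exists.

By \eqref{eq:QS}, $\kappa_h-1=h^2(\kappa_1-1)+O(h^4M^{-4})$. On $\cP$ we thus have $\tr B/d=-\eta w_2+O(M^{-4})$ and $\|B\|\lesssim M^{-2}$. Proposition~\ref{prop:bias} and \eqref{eq:beta}, with $\ell=4$, give
\[
|\beta^*|\lesssim M^{-4}+T^{-1}+\eb.
\]
Corollary~\ref{cor:size}a yields the first bound. For $b=b_*$ we have $M^{-4}\lesssim(d/T)^4+T^{-2}$ and $\eb\lesssim1/T$, which yields the second.
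\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}a]
Put $q=1$ for the Bartlett kernel and $q=2$ for the other three, so that $p=2q/(2q+1)$. In each case $|1-\kappa(x)|\lesssim|x|^q$, and hence $\|B\|\lesssim M^{-q}$. Proposition~\ref{prop:bias} and \eqref{eq:beta} give $|\beta^*|\lesssim M^{-q}+T^{-1}+\eb$ on $\cP$. If $b=b_*$, then
\[
\sqrt d\,M^{-q}\lesssim d^{q+1/2}/T^q+\sqrt{d/T}.
\]
This tends to zero when $d/T^p\to0$, so Corollary~\ref{cor:size}a proves the first claim.

For the second claim use \eqref{eq:MA}, for which $B=v(1-\kappa_1)I_d$. Proposition~\ref{prop:bias} and \eqref{eq:beta} give
\[
\tau\beta^*=v(1-\kappa_1-\eta)+O\{(1-\kappa_1)^2+dbM^{-3}+T^{-1}+\eb\}.
\]
For the Bartlett, Parzen and QS kernels, take $v=-1/4$. Here $1-\kappa_1\asymp M^{-q}$ and $\eta\lesssim\gamma M^{-2}$. For small $\gamma$ we obtain
\[
\sqrt d\,\beta^*\le-C^{-1}\sqrt d\,M^{-q}+o(1).
\]
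For the zero lugsail Bartlett kernel, take $v=1/4$. Here $\kappa_1=1$ and $\eta\asymp dbM^{-2}$, so
\[
\sqrt d\,\beta^*\le-C^{-1}d^{3/2}/(TM)+o(1).
\]
Since $M\le T/d$, in every case $\sqrt d\,\beta^*\le-C^{-1}d^{q+1/2}/T^q+o(1)$. This tends to $-\infty$ when $d/T^p\to\infty$, and Corollary~\ref{cor:size}b applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}b]
Admissibility gives $M\le T/d=o(T^{1/9})$. In particular $M^3\le T$ for large $T$, and $d/M^4\to\infty$.

Let $\tilde\partial$ be $\partial$ with the two extra rows $e_1'$ and $e_T'$, and put $\Lambda=\tilde\partial'\tilde\partial/2=-\bar D_1$. Under \eqref{eq:MA} the columns of $U$ are independent with covariance $\Sigma_v=I+v\Lambda$. So $S$ has the law of the white noise estimator with weight matrix $A_v=\Sigma_v^{1/2}A\Sigma_v^{1/2}$. For $|v|\le1/4$ we have $\|A_v\|\lesssim b$, $\|A_v\|_1\lesssim1$ and $\tr A_v=1+O(b+1/M)$. Hence Lemma~\ref{lem:white} applies to $A_v$.

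Let $x_v\in[d/4,4d]$ be the mean of $\tr H$ under \eqref{eq:MA}, and let $N_v$ be the function $N$ for $A_v$. Then
\begin{equation}\label{eq:xv}
1+\beta^*=x_0/x_v,\qquad N_v(x_v)=d+O(db),\qquad 3/4\le N_v'\le5/4.
\end{equation}

We show that $N_v(x)$ is strongly concave in $v$ at $x=x_0$. Put $R=(I+xA\Sigma_v)^{-1}$ and $\Psi=xRA$. By similarity of matrices, $N_v(x)=T-\tr R$. The $v$-derivatives of $R$ and $\Psi$ are $-\Psi\Lambda R$ and $-\Psi\Lambda\Psi$. Therefore
\begin{equation}\label{eq:concave}
\frac{d^2}{dv^2}N_v(x)=-2\tr(\Psi\Lambda\Psi\Lambda R)
=-\tfrac12\tr\{(\tilde\partial\Psi\tilde\partial')(\tilde\partial R\Psi\tilde\partial')\}.
\end{equation}
The identity $R=I-xA\Sigma_vR$ shows that both $\Psi$ and $R\Psi$ have the form $xA-x^2AWA$, with $W=\Sigma_vR$ and $W=\Sigma_v(R+R^2)$ respectively. In both cases $\|W\|\lesssim1$.

Let $\|\cdot\|_4$ be the Schatten norm of order four. H\"older's inequality and Lemma~\ref{lem:A} give
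\[
\|\tilde\partial AWA\tilde\partial'\|_F\lesssim\|\tilde\partial A\|_4^2
\lesssim\|\partial A\|\|\partial A\|_F+b/T\lesssim b^{3/2}/M^2,
\]
where the last step uses $M^3\le T$. On the other hand, the symmetric matrix $Z=\tilde\partial A\tilde\partial'$ satisfies $\|Z\|_F\ge\|\partial A\partial'\|_F\gtrsim\sqrt b/M^2$. Each factor in the last trace of \eqref{eq:concave} therefore differs from $xZ$ by $O(db)\,x\|Z\|_F$ in Frobenius norm. For small $\gamma$ it follows that
\[
\frac{d^2}{dv^2}N_v(x_0)\le-\tfrac14x_0^2\|Z\|_F^2\le-C^{-1}d^2bM^{-4},\qquad|v|\le1/4.
\]

For each large $T$, at least one $v\in\{-1/4,1/4\}$ thus satisfies
\[
N_v(x_0)\le N_0(x_0)-C^{-1}d^2bM^{-4}.
\]
The errors $O(db)$ in \eqref{eq:xv} are of smaller order, because $d/M^4\to\infty$. So $N_v(x_v)-N_v(x_0)\gtrsim d^2bM^{-4}$, and hence $x_v-x_0\gtrsim d^2bM^{-4}$. For this choice of $v$,
\[
-\sqrt d\,\beta^*=\sqrt d\,\frac{x_v-x_0}{x_v}\gtrsim\frac{d^{3/2}}{TM^3}\ge\frac{d^{9/2}}{T^4}\to\infty.
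\]
Corollary~\ref{cor:size}b gives $e_I\to1$ along this sequence of processes in $\cP$.
\end{proof}

\end{document}
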